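# Simultaneous attainment in marginal functions: the case of compact parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces in which one arbitrarily small linear perturbation of the objective makes the infimum defining a marginal function attained at every point of a parameter set. This is required for all compact parameter sets and all Lipschitzian data with nonempty closed bounded feasible sets. For problems convex in the decision variable, these are exactly the spaces with the Radon–Nikodým property. Without convexity, they are exactly the Radon–Nikodým spaces satisfying an additional norming condition, which holds in $\ell_1$ and in Tsirelson's space and fails in $\ell_2$. As an application, every infinite dimensional space with the Radon–Nikodým property has proximinal subspaces of every finite codimension and an infinite dimensional vector space of norm-attaining functionals.

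**Key words.** marginal function, variational principle, Radon–Nikodým property, proximinal subspace, approximate subdifferential.

**AMS Subject Classifications.** 49J52, 49J53, 46B22, 41A65.

**Abbreviated title.** Simultaneous attainment

## Introduction.

The classical estimates for the subdifferential of a marginal function
$$m(x):=\inf\{g(y):y\in G(x)\}$$
are written at minimizers, and so presuppose that minimizers exist for the parameters near the one under study. For Lipschitzian data, with $y$ in a Banach space $Y$, Allali [1] dispenses with this hypothesis at the price of estimates involving limits along minimizing nets. We ask whether the hypothesis can instead be made true. Is there a small $p\in Y^*$, independent of $x$, such that $g-p$ attains its infimum on $G(x)$ for **every** $x$ in a given compact set?

For a single closed bounded feasible set in a space with the Radon–Nikodým property (RNP), Stegall's principle [20] provides a residual set of such $p$. It extends results of Phelps and Bourgain on convex sets (see [4], [16]). Baire's theorem then handles countably many parameters, but not an interval of them.

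We characterize the spaces where the answer is positive for all compact parameter sets and all Lipschitzian data with nonempty closed bounded feasible sets. When $g$ and each $G(x)$ are convex, the RNP is necessary and sufficient (Theorem 2.1). No convexity in $x$ is needed. In the nonconvex case one must add a condition on families of unit vectors, introduced here as the dense norming property (Theorem 2.2). That theorem concerns all compact parameter sets at once. It does not say which particular ones can be handled in a space lacking the property.

The convex case also bears on best approximation. Answering a question of Singer, Read [17] renormed $c_0$ so that no subspace of codimension two is proximinal. Rmoutil [19] showed that the norm-attaining functionals of this space contain no plane. See [2] for that problem and [12] for further examples. Corollary 2.4 shows that neither phenomenon occurs in an infinite dimensional space with the RNP, for instance under any equivalent norm on $\ell_1$. We know of no earlier proof of this.

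The closest parametric results have different conclusions. In Georgiev [9] and Deville and Procházka [6] the perturbation varies with the parameter. Topalova and Zlateva [21] obtain well-posedness for generic parameters. Bernard and Contreras [3] use one perturbation for a whole finite dimensional family, but there minimizers exist by compactness and the issue is their number. An obstruction in Hilbert space is already visible in the nonsmooth norm of Matoušek and Matoušková [14].

## 1. Preliminaries

All Banach spaces are real. We write $\mathbb B_Y$ for the closed unit ball of $Y$, $\mathcal F(Y)$ for its finite dimensional subspaces, and $d(A,B)$ for the infimum of the distances between points of $A$ and $B$. We regard $Y$ as a subspace of $Y^{**}$. A statement holds for *generic* $p$ if it holds outside a meager set.

We use the following standard facts (see [7] for the first two and [15] for the third).

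* If $Y$ has the RNP, there is no nonempty bounded $S\subset Y$ and $c>0$ such that each $y\in S$ is a convex combination of points of $S$ at distance at least $c$ from $y$. The RNP is stable under finite products.
* If $Y$ fails the RNP, some bounded operator $T:L_1[0,1]\to Y$ is not *representable*, that is, not of the form $Th=\int h\gamma$ with $\gamma$ bounded and strongly measurable.
* (Banach's category theorem.) A set which is meager near each of its points is meager. Consequently, for each nonmeager $D$ there is a nonempty open $V$ all of whose nonempty open subsets meet $D$ in a nonmeager set.

Let $F\in\mathcal F(Y)$, let $t>0$, and let $C\subset Y^{**}$ be nonempty, convex and $w^*$-compact. Separating $C$ from $F+t\mathbb B_{Y^{**}}$ gives
$$d(F,C)>t\iff \text{some } u\in F^\perp\cap\mathbb B_{Y^*}\text{ satisfies } u>t \text{ on } C.\tag{1.1}$$

A *compact family* on $Y$ consists of a compact metric space $P$ and proper lower semicontinuous functions $f_x:Y\to\mathbb R\cup\{+\infty\}$, $x\in P$, subject to two conditions. The functions are bounded below and have their domains in a common bounded set. Moreover
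$$\varphi(x,p):=\sup_{y\in Y}\{\langle p,y\rangle-f_x(y)\}$$
is continuous in $x$, uniformly for $p$ in bounded subsets of $Y^*$.

A multivalued mapping $G$ is $\alpha$-Lipschitz if $G(x)\subset G(x')+\alpha\|x-x'\|\mathbb B_Y$ for all $x,x'$. Suppose its values are nonempty, closed and bounded, and $g$ is $\beta$-Lipschitz. Put $f_x=g$ on $G(x)$ and $f_x=+\infty$ elsewhere. This defines a compact family over any compact set of parameters, because
$$|\varphi(x,p)-\varphi(x',p)|\le\alpha(\beta+\|p\|)\|x-x'\|.$$

Fix a compact family. After scaling the norm, we assume that the domains lie in $\mathbb B_Y$, so that each $\varphi(x,\cdot)$ is $1$-Lipschitz. Give
$$Z:=P\times Y^*\times\mathbb B_{Y^{**}}$$
the product of the metric, norm and $w^*$ topologies. The function $(x,p,\xi)\mapsto\langle p,\xi\rangle$ is continuous on $Z$. Hence
$$\Gamma:=\{(x,p,\xi)\in Z:\ \varphi(x,q)\ge\varphi(x,p)+\langle q-p,\xi\rangle\ \ \forall q\in Y^*\}$$
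is closed. If $f_x$ is convex and $(x,p,y)\in\Gamma$ with $y\in Y$, then $y$ minimizes $f_x-p$ by the Fenchel–Moreau theorem.

For $\delta>0$, let $S_\delta$ be the set of $(x,p,y)\in Z$ with $y\in Y$ and $\langle p,y\rangle-f_x(y)>\varphi(x,p)-\delta$. Its points satisfy
$$\varphi(x,q)\ge\varphi(x,p)+\langle q-p,y\rangle-\delta\qquad\forall q\in Y^*.\tag{1.2}$$

The *sections* of $E\subset Z$ are the sets $E(x,p):=\{\xi:(x,p,\xi)\in E\}$. Since $\mathbb B_{Y^{**}}$ is compact, the sections of a closed set are upper semicontinuous: a $w^*$-open set containing one section contains all nearby sections.

The first lemma is where compactness of $P$ enters.

**1.1 Lemma.** *There are countably many dense open sets $\Omega_j\subset Y^*$ and locally constant maps $F_j:\Omega_j\to\mathcal F(Y)$ with the following property. Given a nonempty open $V\subset Y^*$ and $\eta>0$, some $F_j$ has a constant value $F$ on an open ball $B\subset V$, and each $w\in F^\perp\cap\mathbb B_{Y^*}$ admits a nonempty open $V_w\subset B$ such that*
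$$\langle w,\xi\rangle\ge-\eta\quad\text{whenever }(x,p,\xi)\in\Gamma\text{ and }p\in V_w.$$

*Proof.* Let $B$ be an open ball with center $p_0$ and radius $2R$. Let $n\ge1$ and $\delta=R/(5n)$. Choose $x_1,\dots,x_N\in P$ so that each $\varphi(x,\cdot)$ is within $\delta$ of some $\varphi(x_i,\cdot)$ on $B$. Choose $y_i$ with $(x_i,p_0,y_i)\in S_\delta$, and let $F(B,n)$ be their span.

If $w\in F(B,n)^\perp\cap\mathbb B_{Y^*}$, then (1.2) gives $\varphi(x,p_0+Rw)\ge\varphi(x,p_0)-3\delta$ for all $x$. Let $V_w$ be the open ball of radius $\delta$ about $p_0+Rw$. For $(x,p,\xi)\in\Gamma$ with $p\in V_w$,
$$R\langle w,\xi\rangle\ge\langle p-p_0,\xi\rangle-\delta\ge\varphi(x,p)-\varphi(x,p_0)-\delta\ge-5\delta.$$
Thus $\langle w,\xi\rangle\ge-1/n$.

For each $k$ take a maximal disjoint family of open balls of radius at most $1/k$. For $j=(k,n)$, let $\Omega_j$ be its union, which is dense, and put $F_j=F(B,n)$ on each of its balls $B$. Every nonempty open set contains a ball of one of these families, and the lemma follows. ∎

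Put $\Omega:=\bigcap_j\Omega_j$. By choosing a dense sequence in each value of each $F_j$, we obtain countably many locally constant $Y$-valued maps $\theta_i$, each defined on some $\Omega_j$. For $p\in\Omega$, the norm closure of $\{\theta_i(p)\}_i$ contains every $F_j(p)$.

Both theorems rest on the next proposition. The strategy of minimizing in a dual space and forcing the minimizer back into $Y$ appears, for a single problem, in Ghoussoub and Maurey [10]. Step 3 below uses an approximate bush (compare [13]) and an enlargement by balls as in [5].

**1.2 Proposition.** *Let $Y$ have the RNP and let $E\subset\Gamma$ be closed with convex sections. Then, for generic $p\in\Omega$, every nonempty section $E(x,p)$, $x\in P$, meets the norm closure of $\{\theta_i(p)\}_i$. In particular, it meets $Y$.*

*Proof.* Call a set *admissible* if it is a relatively closed subset of $\Gamma\cap(P\times\Omega\times\mathbb B_{Y^{**}})$ with convex sections. We first show that, for admissible $E$ and generic $p\in\Omega$,
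$$\inf_j d(F_j(p),E(x,p))=0\quad\text{for all } x \text{ with } E(x,p)\neq\emptyset.\tag{1.3}$$

Suppose not. Then there are $c>0$, a nonmeager $D_0\subset\Omega$ and points $x(p)$, $p\in D_0$, such that $M(p):=E(x(p),p)$ is nonempty and $d(F_j(p),M(p))>c$ for all $j$. For $D\subset D_0$, let $C(D)$ be the $w^*$-closed convex hull of $\bigcup_{p\in D}M(p)$.

*Step 1. For each nonmeager $D\subset D_0$ and $\eta>0$ there is $F\in\mathcal F(Y)$ such that each $w\in F^\perp\cap\mathbb B_{Y^*}$ admits a nonmeager $D_w\subset D$ with*
$$w\ge-\eta\ \text{ on } C(D_w),\qquad d(F,C(D_w))\ge c.\tag{1.4}$$

Take a nonempty open $V$ all of whose nonempty open subsets meet $D$ in a nonmeager set. Take $F$ and the sets $V_w$ from Lemma 1.1. Fix $w$. The set $D\cap V_w$ is nonmeager, and all its subsets satisfy the first inequality.

For $p\in D\cap V_w$, (1.1) gives $u_p\in F^\perp\cap\mathbb B_{Y^*}$ with $u_p>c$ on $M(p)$. By upper semicontinuity, $u_p>c$ on $E(x',p')$ for all $(x',p')\in N_p\times W_p$. Here $W_p$ is a neighborhood of $p$, and $N_p\ni x(p)$ belongs to a fixed countable base of $P$.

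The set $N_p$ is the same for all $p$ in some nonmeager $D'\subset D\cap V_w$. By Banach's category theorem, there is $p\in D'$ such that $D_w:=D'\cap W_p$ is nonmeager. Then $u_p\ge c$ on $C(D_w)$, which gives the second inequality.

*Step 2. Reduction to finitely many $w$.* Put $\eta_n=4^{-n}c/8$ for $n\ge0$. For each nonmeager $D\subset D_0$, fix a space $F(D,n)$ given by Step 1 with $\eta=\eta_n$, and set
$$Q(D,n):=\{z\in F(D,n):d(z,C(D))\le4\eta_n\}.$$
This is a compact subset of $Y$. It is nonempty, since (1.1) and the first inequality of (1.4) give $d(F(D,n),C(D))\le\eta_n$.

Write $F=F(D,n)$. For $w\in F^\perp\cap\mathbb B_{Y^*}$, (1.4) and $4\eta_{n+1}=\eta_n$ yield
$$w\ge-2\eta_n\ \text{ on }Q(D_w,n+1),\qquad d(F,Q(D_w,n+1))\ge c-\eta_n.\tag{1.5}$$
The sets $\{w':w'>-3\eta_n\text{ on }Q(D_w,n+1)\}$ are $w^*$-open, because each $Q(D_w,n+1)$ is compact and finite dimensional. They cover the $w^*$-compact set $F^\perp\cap\mathbb B_{Y^*}$. Choose a finite subcover, indexed by $w_1,\dots,w_N$. We claim:

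(∗) For every choice of points $z_i\in Q(D_{w_i},n+1)$ there is $z\in Q(D,n)$ with $d(z,\operatorname{co}\{z_1,\dots,z_N\})\le3\eta_n$.

Indeed, no $u\in F^\perp\cap\mathbb B_{Y^*}$ exceeds $3\eta_n$ at all the $z_i$, since $-u$ belongs to a member of the subcover. By (1.1) and finite dimensionality, some $z\in F$ is within $3\eta_n$ of their convex hull. Each point of this hull is within $\eta_n$ of $C(D)$, so $z\in Q(D,n)$.

*Step 3. Contradiction with the RNP.* Start from $(D_0,0)$, and give each pair $(D,n)$ the children $(D_{w_i},n+1)$. This defines a finitely branching tree, whose node $\sigma$, of level $|\sigma|$, carries a nonempty compact set $Q_\sigma$.

On the compact space $\prod_\sigma Q_\sigma$ consider the closed conditions
$$d\big(z_\sigma,\operatorname{co}\{z_\tau:\tau\text{ a child of }\sigma\}\big)\le3\eta_{|\sigma|}.$$
Any finitely many of them can be met: choose points at a sufficiently deep level and use (∗) to work back to the root. Hence some family $(z_\sigma)$ meets them all. By (1.5), $\|z_\tau-z_\sigma\|\ge c-\eta_{|\sigma|}$ whenever $\tau$ is a child of $\sigma$.

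Put $\rho_n=3\sum_{k<n}\eta_k$ and consider the bounded set
$$S:=\bigcup_\sigma\,(z_\sigma+\rho_{|\sigma|}\mathbb B_Y).$$
Let $y=z_\sigma+h$, where $|\sigma|=n$ and $\|h\|\le\rho_n$. Write $z_\sigma=\sum_\tau\lambda_\tau z_\tau+b$, where the sum is a convex combination over the children of $\sigma$ and $\|b\|\le3\eta_n$. Then
$$y=\sum_\tau\lambda_\tau(z_\tau+h+b).$$
Each $z_\tau+h+b$ lies in $S$, at distance at least $c-4\eta_n\ge c/2$ from $y$. This contradicts the RNP and proves (1.3).

*Step 4. Conclusion.* Restrict the given $E$ to $p\in\Omega$. Imposing finitely many conditions of the form $\|\xi-\theta_i(p)\|\le1/k$ produces countably many admissible sets. For generic $p$, (1.3) holds for all of them.

Fix such a $p$, and an $x$ with $E(x,p)\ne\emptyset$. By (1.3) we can choose $i_1,i_2,\dots$ successively so that the sets
$$\{\xi\in E(x,p):\|\xi-\theta_{i_k}(p)\|\le1/k\ \text{ for } k\le n\}$$
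are all nonempty. They are $w^*$-compact and decreasing. A common point is the norm limit of $\theta_{i_k}(p)$. ∎

## 2. Attainment at every parameter.

We begin with the convex case.

**2.1 Theorem.** *For a Banach space $Y$ the following are equivalent.*

*i) $Y$ has the RNP.*

*ii) For each compact family of convex functions on $Y$ and for generic $p\in Y^*$, the function $f_x-p$ attains its infimum for every $x\in P$.*

*iii) For each $g\in Y^*$ and each Lipschitz $G$ from $[0,1]$ into $Y$ with nonempty closed bounded convex values, there are $p\in Y^*$ of arbitrarily small norm such that $g-p$ attains its infimum on every $G(x)$.*

*Proof.* i)⇒ii). The sections of $\Gamma$ are the subdifferentials of the continuous convex functions $\varphi(x,\cdot)$, so they are nonempty and convex. By Proposition 1.2, for generic $p$ they all meet $Y$. A point of $\Gamma(x,p)\cap Y$ minimizes $f_x-p$.

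ii)⇒iii) holds because residual sets are dense.

iii)⇒i). Suppose that $Y$ fails the RNP. Choose a unit vector $e$ and $g\in Y^*$ with $g(e)=1$. Then $\ker g$ fails the RNP, so there is a nonrepresentable $T:L_1[0,1]\to\ker g$. Let $Y_0$ be the closure of its range, which is separable. Choose $u_n\in\mathbb B_{Y^*}$ such that $Jy:=(u_n(y))_n$ is an isometry of $Y_0$ into $\ell_\infty$.

Let $\gamma_n$ be a Borel representative of $T^*u_n$ bounded by $\|T\|$, and put $\gamma=(\gamma_n)$. The set $N=\{s:\gamma(s)\notin JY_0\}$ is Borel because $Y_0$ is separable. If $N$ were null, $J^{-1}\gamma$ would be strongly measurable by Pettis' theorem and would represent $T$. So $N$ has positive measure. By Lusin's theorem it contains a compact set $K$ of positive measure on which every $\gamma_n$ is continuous.

Let $\mathcal D$ be the set of probability densities vanishing off $K$, and put
$$G(x):=\operatorname{cl}\Big\{Th+\Big(\int|x-s|h(s)\,ds\Big)e:\ h\in\mathcal D\Big\}.$$
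This mapping is Lipschitz, with nonempty closed bounded convex values.

Let $\|p\|<1$ and $\ell=g-p$, so that $\ell(e)>0$. Let $a$ be the essential infimum of $\psi:=T^*\ell$ on $K$. By compactness, there is $x\in K$ such that
$$\{s\in K:|s-x|<\delta,\ \psi(s)<a+\delta\}$$
has positive measure for every $\delta>0$. Therefore $\inf_{G(x)}\ell=a$.

Suppose this infimum is attained at $y=\lim_k(Th_k+t_ke)$, where $h_k\in\mathcal D$ and $t_k=\int|x-s|h_k(s)\,ds$. Then $\int\psi h_k+\ell(e)t_k\to a$ while $\int\psi h_k\ge a$, so $t_k\to0$. It follows that $y\in Y_0$ and
$$u_n(y)=\lim_k\int\gamma_nh_k=\gamma_n(x)\quad\text{for all }n.$$
Thus $\gamma(x)\in JY_0$, contrary to $x\in N$. Hence iii) fails. ∎

Compactness of $P$ cannot be dropped from ii) in any nonreflexive space. Take $f_u=-u$ on $\mathbb B_Y$ for $u\in\mathbb B_{Y^*}$, and apply James' theorem.

For the nonconvex case we need a definition. Here intervals are nonempty and open, and $\mathbb Q_0:=\mathbb Q\cap(0,1)$. We say that $Y$ has the *dense norming property* if, for every family $(e_r)_{r\in\mathbb Q_0}$ of unit vectors, there are an interval $I\subset(0,1)$ and $c>0$ such that:

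> for any finitely many intervals $J_1,\dots,J_N\subset I$, there are $v\in\mathbb B_{Y^*}$ and rationals $r_i\in J_i$ with $|v(e_{r_i})|\ge c$ for all $i$.

Call a family of unit vectors *thin* if it violates this requirement. Thinness means that, for all $I$ and $c$, there are finitely many subintervals of $I$ such that each $v\in\mathbb B_{Y^*}$ satisfies $|v(e_r)|<c$ throughout one of them. This resembles the Bourgain property of integration theory [18], with intervals in place of sets of positive measure. For a thin family,
$$\{r:|v(e_r)|\ge c\}\ \text{ is nowhere dense for all }v\in Y^*,\ c>0.\tag{2.1}$$

**2.2 Theorem.** *For a Banach space $Y$ the following are equivalent.*

*i) $Y$ has the RNP and the dense norming property.*

*ii) For each compact family on $Y$, for generic $p\in Y^*$ and for every $x\in P$, each minimizing sequence of $f_x-p$ has a norm convergent subsequence.*

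*iii) Let $X$ be any Banach space, $P\subset X$ any compact set, $g:Y\to\mathbb R$ any Lipschitz function, and $G$ any Lipschitz mapping from $X$ into $Y$ with nonempty closed bounded values. Then there are $p\in Y^*$ of arbitrarily small norm such that $g-p$ attains its infimum on $G(x)$ for every $x\in P$.*

*Proof.* i)⇒ii). For $O\subset Z$ and $\delta>0$ put
$$A(O,\delta):=\{y\in Y:(x,p,y)\in O\cap S_\delta\text{ for some }x,p\}.$$
Let $\Delta_\varepsilon$ be the set of points of $Z$ such that $\operatorname{diam}A(O,\delta)>\varepsilon$ for all their neighborhoods $O$ and all $\delta>0$. It is closed, and it lies in $\Gamma$ by (1.2). Its projection to $Y^*$ is closed, since the other two factors are compact.

Suppose a minimizing sequence of $f_x-p$ has no convergent subsequence. Then it has a subsequence whose mutual distances exceed some $1/k$. Any $w^*$-cluster point $\xi$ of this subsequence gives $(x,p,\xi)\in\Delta_{1/k}$. So it suffices to show that the projection of each $\Delta_\varepsilon$ has empty interior.

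Suppose that this projection contains a closed ball $U$. We use the standard device of minimal upper semicontinuous maps (see [16]). By Zorn's lemma and compactness of the fibers, there is a minimal closed $\Theta\subset\Delta_\varepsilon$ projecting onto $U$. Call an open set $O\subset Z$ *active* if it meets $\Theta$. For such a set, $\Theta\setminus O$ projects onto a proper closed subset of $U$. Hence:

(M) If $O$ is active, there is a nonempty open $V\subset U$ such that every $(x,p,\xi)\in\Theta$ with $p\in V$ lies in $O$.

*Step 1. For each active $O$ and $\eta>0$, there are $\bar y\in Y$ and an active $O'\subset O$ such that $\|\xi-\bar y\|\le\eta$ on $\Theta\cap O'$.*

Let $E(x,p)$ be the $w^*$-closed convex hull of $\Theta(x,p)$. Then $E\subset\Gamma$. The set $E$ is closed, by separation and upper semicontinuity of the sections of $\Theta$.

Take $V$ from (M). By Proposition 1.2, for generic $p\in V$ there are $i$ and $x$ with $d(\theta_i(p),E(x,p))\le\eta$. By Baire's theorem, one index $i$ works on a dense subset of a nonempty open $V'\subset V$. Shrinking $V'$, we may assume that $\theta_i$ has a constant value $\bar y$ on it.

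Suppose that $(x,p,\xi)\in\Theta$, $p\in V'$ and $\|\xi-\bar y\|>\eta$. Choose a unit $u\in Y^*$ and $\eta'$ with $\langle u,\xi-\bar y\rangle>\eta'>\eta$. By (M), this inequality holds at all points of $\Theta$ above some nonempty open $V''\subset V'$. Then $d(\bar y,E(x',p'))\ge\eta'$ for all $x'$ and all $p'\in V''$, a contradiction. So we can take $O'=O\cap\{p\in V'\}$.

*Step 2. Let $O$ be active, with $\|\xi-\bar y\|\le\eta$ on $\Theta\cap O$. Then there are $\delta>0$ and finitely many active $O_i\subset O$ such that each $v\in\mathbb B_{Y^*}$ satisfies $\langle v,y-\bar y\rangle\le8\eta$ on one of the sets $A(O_i,\delta)$.*

By (M), choose an open ball in $U$, with center $p_0$ and radius $2R$, above which $\Theta$ lies in $O$. Put $\delta=\eta R$. Cover $P$ by finitely many open sets $P_i$ such that $|\varphi(x,\cdot)-\varphi(x',\cdot)|\le\delta$ on $U$ for $x,x'\in P_i$. Define
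$$O_i:=\{(x,q,\xi)\in O:\ x\in P_i,\ \|q-p_0\|<2R,\ \langle q-p_0,\xi-\bar y\rangle<2\delta\},$$
and retain those which are active.

Given $v\in\mathbb B_{Y^*}$, put $p=p_0+Rv$. Choose $(x,p,\xi)\in\Theta$ and $i$ with $x\in P_i$. This point belongs to $O_i$, so $O_i$ is active. If $(x',q,y)\in O_i\cap S_\delta$, then (1.2) and $\Theta\subset\Gamma$ give
$$\langle p-q,y\rangle\le\varphi(x',p)-\varphi(x',q)+\delta\le\varphi(x,p)-\varphi(x,q)+3\delta\le\langle p-q,\xi\rangle+3\delta.$$
Since $\|p-q\|\le3R$ and $\|\xi-\bar y\|\le\eta$, we get $\langle p-q,y-\bar y\rangle\le6\delta$. Adding $\langle q-p_0,y-\bar y\rangle<2\delta$ yields $R\langle v,y-\bar y\rangle\le8\eta R$.

*Step 3. Construction of a thin family.* Apply Step 1, then Step 2, and then Step 2 again inside each $O_i$, with the same $\bar y$, to control $-v$. Thus every active set contains finitely many active sets $O'$ with the following property: for all small $\delta$, each $v\in\mathbb B_{Y^*}$ has oscillation at most $16\eta$ on one of the sets $A(O',\delta)$. All these sets have diameter greater than $\varepsilon$.

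Iterating with decreasing $\eta$ and $\delta$, we obtain a finitely branching tree of nested sets $A_\sigma\subset Y$ of diameter greater than $\varepsilon$. For each node $\sigma$ and each $v\in\mathbb B_{Y^*}$, there is a child $\tau$ such that $v$ has oscillation at most $2^{-|\sigma|}\varepsilon$ on $A_\tau$.

Choose $y,y'\in A_\sigma$ with $\|y-y'\|>\varepsilon$ and put $u_\sigma=(y-y')/\|y-y'\|$. Then, for every $\sigma$ and $v\in\mathbb B_{Y^*}$, some child $\tau$ of $\sigma$ satisfies
$$|v(u_\rho)|\le2^{-|\sigma|}\quad\text{for }\rho=\tau\text{ and all descendants }\rho\text{ of }\tau.\tag{2.2}$$

Repeating children if necessary, assume that each node has at least two. Assign $[0,1)$ to the root, and divide the interval $I_\sigma$ of each node into equal half-open intervals for its children. Enumerate $\mathbb Q_0$ as $(r_k)_{k\ge1}$. Put $e_{r_k}=u_\rho$, where $\rho$ is the node of level $k$ with $r_k\in I_\rho$.

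Given $I$ and $c$, choose $\sigma$ with $I_\sigma\subset I$ and $2^{-|\sigma|}<c$. For each child $\tau$, choose an interval $J_\tau\subset I_\tau$ avoiding $r_1,\dots,r_{|\sigma|}$. By (2.2), each $v\in\mathbb B_{Y^*}$ satisfies $|v(e_r)|<c$ throughout some $J_\tau$. So $(e_r)$ is thin, contrary to i).

ii)⇒iii). The limit of a minimizing sequence is a minimizer, and residual sets are dense.

iii)⇒i). The RNP follows from Theorem 2.1, since a Lipschitz mapping on $[0,1]$ extends to $\mathbb R$ by its endpoint values. Suppose that $Y$ contains a thin family $(e_r)$.

Starting from $(0,1)$, apply thinness repeatedly, with $c=2^{-n}$ at level $n$. Shrink the intervals so that the closure of each lies in its parent. Each level is finite. So there are $\delta_n\downarrow0$ such that every interval of level $n+1$ is at distance at least $\delta_n$ from the complement of its parent.

Each $v\in\mathbb B_{Y^*}$ determines a nested sequence of these intervals. A common point $s$ satisfies $|v(e_r)|\le2^{-n}$ whenever $|r-s|<\delta_n$. Put
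$$\omega(t):=\sum_{n\ge1}2^{-n}\min(1,t/\delta_n).$$
This function is continuous, with $\omega(0)=0$ and $\omega\le1$. Also $\omega(t)\ge2^{1-n}$ for $t\ge\delta_n$. Hence
$$\forall v\in\mathbb B_{Y^*}\ \ \exists s\in[0,1]\ \ \forall r\in\mathbb Q_0:\qquad|v(e_r)|\le\omega(|r-s|).\tag{2.3}$$

For a unit vector $e$, apply (2.1) to a functional norming $e$. It shows that $\{r:\|e_r-e\|<1/2\}$ is nowhere dense. We can therefore choose inductively a dense sequence $(q_k)$ in $\mathbb Q_0$ such that the vectors $e_{q_k}$ have mutual distances at least $1/2$.

Let $X=C[0,1]$ and $g=\|\cdot\|$, and define
$$t_k(x):=\tfrac1{10}\big(\min(1,|x(q_k)|)+1/k\big),\qquad G(x):=\{(1+t_k(x))e_{q_k}:k\ge1\}.$$
The mapping $G$ is Lipschitz. Its values are bounded and $1/10$-separated, hence closed. The functions $x_s:=\omega(|\cdot-s|)$, $s\in[0,1]$, form a compact set $P\subset X$.

Let $\|p\|\le1/20$, take $s$ from (2.3) for $v=20p$, and write $t_k=t_k(x_s)$. Then $|p(e_{q_k})|\le t_k/2$. The value of $g-p$ at the $k$-th point of $G(x_s)$ is
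$$(1+t_k)(1-p(e_{q_k}))\ge(1+t_k)(1-t_k/2)>1.$$
These values tend to $1$ along a subsequence for which $q_k\to s$. The infimum is not attained, so iii) fails. ∎

The next proposition decides the new condition in familiar spaces.

**2.3 Proposition.** *The dense norming property holds in $\ell_1$ and in Tsirelson's space $T$ of [8]. Both spaces therefore satisfy the conditions of Theorem 2.2. The property fails in every space containing an isomorphic copy of $\ell_r$, $1<r<\infty$.*

*Proof.* Both $\ell_1$ and the reflexive space $T$ have the RNP. In both, $\|\sum_{i\le N}u_i\|\ge\frac12\sum_{i\le N}\|u_i\|$ for vectors with successive finite supports beyond the $N$-th coordinate.

Suppose that $(e_r)$ is thin, and let $J_1,\dots,J_N$ be any intervals in $(0,1)$. By (2.1), applied to coordinate functionals, we can choose $r_i\in J_i$ successively so that the $e_{r_i}$ are within $1/4$ of such unit vectors $u_i$. Then $\|\sum a_ie_{r_i}\|\ge\frac14\sum|a_i|$. The Hahn–Banach theorem gives $v\in\mathbb B_{Y^*}$ with $v(e_{r_i})=1/4$ for all $i$. This contradicts thinness.

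For the last assertion, index the normalized basis of the copy of $\ell_r$ by $\mathbb Q_0$. The number of its vectors on which $|v|\ge c$ is bounded uniformly over $v\in\mathbb B_{Y^*}$. Any larger number of disjoint subintervals witnesses thinness. ∎

Recall that a subspace is *proximinal* if every point of $Y$ has a nearest point in it.

**2.4 Corollary.** *Let $Y$ have the RNP, let $C\subset Y$ be nonempty, closed, bounded and convex, and let $n\ge1$. For generic $\pi\in(Y^*)^n$, viewed as an operator from $Y$ to $\mathbb R^n$, the set $\pi(C)$ is closed.*

*If moreover $Y$ is infinite dimensional, then $\ker\pi$ is proximinal and of codimension $n$ for generic $\pi$, and the norm-attaining functionals on $Y$ contain an infinite dimensional vector space.*

*Proof.* Assume $C\subset\mathbb B_Y$ and work in the $\ell_2$-sum $Y^n$, which has the RNP. Write $u\otimes y=(u_1y,\dots,u_ny)$. Let $P$ consist of the pairs $x=(u,z)$ in $\mathbb R^n\times\mathbb R^n$ with $|u|=1$ and $|z|\le k$. Let $f_x$ be the indicator function of $u\otimes C$. This is a compact family, with $\varphi(x,\pi)=\sup_{y\in C}u\cdot\pi(y)$.

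Let $\widetilde C$ be the $w^*$-closure of $C$ in $Y^{**}$, and put
$$E(x,\pi):=\{u\otimes\xi:\ \xi\in\widetilde C,\ \pi(\xi)=z,\ u\cdot z=\varphi(x,\pi)\}.$$
Then $E\subset\Gamma$ has convex sections. It is closed, because $\xi=\sum_iu_i(u_i\xi)$ depends continuously on $u$ and $u\otimes\xi$. Apply Proposition 1.2 for each integer $k$. For generic $\pi$, all nonempty sections meet $Y^n$.

Fix such a $\pi$. Let $z$ be a boundary point of the compact convex set $\pi(\widetilde C)=\operatorname{cl}\pi(C)$, and let $u$ be an outer unit normal at $z$. Then $E((u,z),\pi)$ is nonempty. So $z=\pi(\xi)$ for some $\xi\in\widetilde C\cap Y=C$. The interior points of $\operatorname{cl}\pi(C)$ belong to $\pi(C)$ by convexity. Thus $\pi(C)$ is closed.

Now take $C=\mathbb B_Y$. If $d(y,\ker\pi)=1$, then $\pi(y)\in\operatorname{cl}\pi(\mathbb B_Y)$. Hence $\pi(y)=\pi(b)$ for some $b\in\mathbb B_Y$, and $y-b$ is a nearest point to $y$ in $\ker\pi$. In infinite dimensions the operators of rank $n$ form a dense open set, which gives the assertion on codimension.

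Finally, let $L$ be a finite dimensional space of norm-attaining functionals. Apply Theorem 2.1 to $f_u=-u$ on $\mathbb B_Y$, with $u$ ranging over each ball of integer radius in $L$. For generic $p$, every element of $p+L$ attains its norm. Choosing such a $p\notin L$ gives the larger space $L+\mathbb Rp$ of norm-attaining functionals. Start from $L=\{0\}$, iterate, and take the union. ∎

We end by returning to the estimates of [1]. Let $\partial_A$ be Ioffe's approximate subdifferential. As in [1], $x^*\in D_A^*G(x,y)(y^*)$ means that $(x^*,-y^*)\in\mathbb R_+\partial_Ad(x,y;GrG)$. Write $m_p(x)$ for the infimum of $g-p$ on $G(x)$, and $M_p(x)$ for the set of minimizers.

**2.5 Corollary.** *Let $X$ be finite dimensional and let $Y$ have the RNP. Let $g:Y\to\mathbb R$ be Lipschitz, and let $G$ be Lipschitz from $X$ into $Y$ with nonempty closed bounded values. For generic $p\in Y^*$, the following hold at every $\bar x\in X$.*

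*i) If $g$ and the values of $G$ are convex, each $x^*\in\partial_Am_p(\bar x)$ is the limit of a sequence $x_i^*\in D_A^*G(x_i,y_i)(y_i^*)$, where $x_i\to\bar x$, $y_i\in M_p(x_i)$ and $y_i^*\in\partial_Ag(y_i)-p$.*

*ii) If $Y$ has the dense norming property, then, without any convexity,*
$$\partial_Am_p(\bar x)\subset\bigcup\{D_A^*G(\bar x,\bar y)(y^*):\ \bar y\in M_p(\bar x),\ y^*\in\partial_Ag(\bar y)-p\}.$$

*Proof.* Apply Theorem 2.1 or Theorem 2.2 on countably many closed balls covering $X$. The rest is the usual penalization argument. If $G$ is $\alpha$-Lipschitz and $g-p$ is $\beta$-Lipschitz, put $\lambda=\beta(1+\alpha)$. With the sum norm on $X\times Y$,
$$m_p(x)\le(g-p)(y)+\lambda d(x,y;GrG)\qquad\forall(x,y).$$

Since $X$ is finite dimensional, $x^*$ is a limit of Fréchet subgradients $x_i^*$ of $m_p$ at points $x_i\to\bar x$. Each $x_i^*$ is the gradient at $x_i$ of a $C^1$ function $\psi_i$ such that $m_p-\psi_i$ has a local minimum there. Choose $y_i\in M_p(x_i)$. Then $(x_i,y_i)$ locally minimizes
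$$(g-p)(y)+\lambda d(x,y;GrG)-\psi_i(x).$$
The inclusion $\partial_A(h_1+h_2)\subset\partial_Ah_1+\partial_Ah_2$ for locally Lipschitz functions [11] gives $y_i^*\in\partial_Ag(y_i)-p$ with
$$(x_i^*,-y_i^*)\in\lambda\partial_Ad(x_i,y_i;GrG).$$
This proves i).

In case ii), choose $y_i'\in G(\bar x)$ within $\alpha\|x_i-\bar x\|$ of $y_i$. These points form a minimizing sequence at $\bar x$. By Theorem 2.2, a subsequence of $(y_i)$ converges to some $\bar y\in M_p(\bar x)$. Take a $w^*$-cluster point $y^*$ of the corresponding bounded sequence $(y_i^*)$. The approximate subdifferential of a Lipschitz function has a norm $\times\,w^*$ closed graph [11], so both inclusions pass to the limit. ∎
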